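\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\topt}{\theta_{\mathrm{opt}}}
\newcommand{\lo}{\beta_{\theta}^1}
\newcommand{\mt}{\mathcal{T}}
\newcommand{\Rp}{\mathbb{R}^+}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{A Short Proof for Minimal Per-Flow Backlog Bounds at a FIFO Server under Piecewise-Linear Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Minimal FIFO Per-Flow Backlog Bounds}
\institute{}
\maketitle

\begin{abstract}
Network Calculus (NC) describes the service that one flow receives at an aggregate FIFO server by a family of residual service curves with a free parameter $\theta$. Each member of the family yields a backlog bound. For piecewise-linear (PWL) concave arrival curves and a PWL convex service curve, Wildberger, Hamscher and Schmitt identified the best $\theta$ as the first point at which the maximum of finitely many distance curves meets the arrival curve of the flow. In this paper, we prove their theorem in two short steps and without auxiliary lemmas. Like their proof, ours assumes a stable server and strictly increasing arrival curves. A single time instant excludes all other parameters, and the backlog bound is evaluated for one parameter only. The statement needs one correction: the finite family must include the curves that belong to the unshifted breakpoints of the service curve. We show that the statement can fail without them, and that it holds unchanged for rate-latency servers. Finally, under the same assumptions, we express the optimal parameter as a maximum of horizontal deviations.

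\keywords{Network Calculus \and FIFO Scheduling \and Backlog Bound}
\end{abstract}

\section{Introduction}

First-In First-Out (FIFO) servers are often shared by flows that keep their data in separate buffers. Sizing these buffers calls for a backlog bound per flow. Network Calculus (NC) \cite{LBT,BBL} obtains such a bound for a flow of interest (foi) with arrival curve $\alpha_1$ from the residual service curves of Cruz \cite{Cruz},
\begin{equation}\label{eq:residual}
 \lo(t)=[\beta(t)-\alpha_2(t-\theta)]^+\wedge\delta_\theta(t),\qquad \theta\ge 0.
\end{equation}
Here, $\beta$ is the service curve of the server and $\alpha_2$ constrains the cross traffic. The task is to find the value $\topt$ that gives the smallest bound.

For a token-bucket foi at a rate-latency server, the choice of $\theta$ is classical \cite[Ch.~6]{LBT}. Cholvi, Echag\"ue and Le Boudec \cite{CEL} determined the exact output arrival curve for piecewise-linear (PWL) concave arrival curves at a constant rate server, using a balance equation of the type that appears below. In networks, the parameters have been optimized by linear \cite{Scheffler} and non-linear programming \cite{HB}. The closest work, and our subject, is that of Wildberger, Hamscher and Schmitt \cite{WHS}, who treat PWL concave arrival curves and PWL convex service curves. They attach a distance curve $v_t(\theta)$ to each time $t$ in a finite set $\mt$. Their main theorem \cite[Thm.~19]{WHS} says that $\topt$ is the first intersection $\phi$ of $\max_{t\in\mt}v_t$ with $\alpha_1$.

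Their proof, the only one we know of, transforms the optimization problem several times. It passes to the non-decreasing closure of $\lo$ in order to discard small $\theta$ (Lems.~14 and~15), locates vertical deviations at breakpoints (Lem.~16), replaces the breakpoints that move with $\theta$ by fixed ones, and examines the resulting function on a bounded interval (Lem.~18 and Thm.~19). We instead verify the answer in the original problem. The curves $v_t$, their monotonicity, the fixed breakpoints and the description of $\phi$ as the largest individual intersection all come from \cite{WHS}. Certifying a minimax value by one active constraint is a standard device. What we add is the observation that this device makes the transformations unnecessary.

Our contributions are as follows. They concern the curve classes of \cite{WHS}, with a stable server and strictly increasing arrival curves.
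\begin{itemize}
\item In Section~\ref{sec:main}, we prove in two steps that $\phi$ is the unique optimal parameter, provided that $\mt$ also contains the breakpoints of $\beta$ themselves.
\item In Section~\ref{sub:printed}, we show that this proviso cannot be dropped. The set printed in \cite{WHS} shifts these breakpoints. This is harmless for rate-latency servers, but can give a wrong parameter otherwise.
\item In Section~\ref{sec:decomp}, we deduce a formula for $\topt$ with one horizontal deviation per token bucket of the foi.
\end{itemize}

\section{Network Calculus Background}

All curves are defined on $\Rp=[0,\infty)$. We write $[x]^+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. The function $\delta_\theta$ is $0$ on $[0,\theta]$ and $+\infty$ afterwards.

\begin{defn}[Arrival and Service Curves \cite{LBT}]
Let $A$ and $D$ be the cumulative arrivals and departures of a flow. The flow has arrival curve $\alpha$ if $A(t)-A(s)\le\alpha(t-s)$ for all $s\le t$. It receives the service curve $\beta$ if $D(t)\ge\inf_{0\le s\le t}\{A(t-s)+\beta(s)\}$ for all $t$.
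\end{defn}

\begin{defn}[Deviations \cite{LBT}]
The vertical deviation of $f$ and $g$ is $v(f,g)=\sup_{t\ge0}\{f(t)-g(t)\}$. For continuous non-decreasing $g$, the horizontal deviation $h(f,g)$ is the least $d\ge 0$ such that $f(s)\le g(s+d)$ for all $s\ge0$, or $\infty$ if there is none.
\end{defn}

By these definitions, the backlog $A(t)-D(t)$ is at most $v(\alpha,\beta)$. The next result gives our optimization problem its meaning, but no proof below uses it.

\begin{thm}[FIFO Residual Service \cite{Cruz,LBT}]
Suppose that a lossless FIFO server offers the service curve $\beta$ to the aggregate of two flows, and that the second flow has arrival curve $\alpha_2$. Then, for each $\theta\ge0$, the first flow receives the service curve $\lo$ of Eq.~\eqref{eq:residual}.
\end{thm}

\begin{defn}[PWL Curves \cite{BBL}]
A PWL concave curve is a minimum of finitely many token buckets $\gamma_{r,b}(t)=b+rt$, with $r,b\ge0$. A PWL convex curve is a maximum of finitely many rate-latency curves $\beta_{R,T}(t)=R[t-T]^+$, with $R,T\ge0$. A breakpoint is a time at which the slope changes. For arrival curves, $0$ also counts as a breakpoint.
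\end{defn}

Thus an arrival curve takes its right limit at $0$, in place of the customary value $0$, and is continuous. This convention changes neither $\lo$, nor $v(\alpha_1,\lo)$, nor $h(\alpha_2,\beta)$, because $\lo(\theta)=0$, $\lo(0+)=0$, and $\beta$ is continuous.

\section{System Model}\label{sec:model}

The foi and the aggregated cross traffic have PWL concave arrival curves $\alpha_1$ and $\alpha_2$. The FIFO server has a PWL convex service curve $\beta$. We denote the breakpoint sets of these curves by $A_1$, $A_2$ and $B$, and their final slopes by $\rho_1$, $\rho_2$ and $R>0$. We abbreviate $h=h(\alpha_2,\beta)$.

We assume that the server is \emph{stable}, $\rho_1+\rho_2\le R$, and that $\alpha_1$ and $\alpha_2$ are \emph{strictly increasing}. Both assumptions are used in \cite{WHS}, the first in the proof of Lem.~16 and the second in that of Thm.~19. Lem.~\ref{lem:flat} below removes the second, at the price of uniqueness.

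We want to minimize the backlog bound $Q(\theta)=v(\alpha_1,\lo)$ over $\theta\ge0$. Put
\[
 u_t(\theta)=\alpha_1(t)-\beta(t)+\alpha_2(t-\theta),\qquad 0\le\theta\le t.
\]
This function is continuous in $(t,\theta)$ and strictly decreasing in $\theta$. Separating $t\le\theta$ from $t>\theta$ in Eq.~\eqref{eq:residual} gives
\begin{equation}\label{eq:Q}
 Q(\theta)=\max\Big\{\alpha_1(\theta),\ \sup_{t>\theta}\big\{\alpha_1(t)\wedge u_t(\theta)\big\}\Big\}.
\end{equation}

\section{Derivation of the Backlog-Minimizing $\theta$ Parameter}\label{sec:main}

In this section, we first define the objects that occur in the theorem and then prove it.

\begin{defn}[Distance Curves \cite{WHS}]
For $t,\theta\ge0$, let $v_t(\theta)=u_t(\theta)$ if $\theta<t$, and $v_t(\theta)=\alpha_1(\theta)$ otherwise. A time set is a finite set $\mt\subset\Rp$ that contains $0$. We write $t_{\max}=\max\mt$ and
\[
 V(\theta)=\max_{t\in\mt}v_t(\theta).
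\]
\end{defn}

Note that $V\ge v_0=\alpha_1$. A breakpoint $a$ of $\alpha_2$ appears in $\lo$ at time $a+\theta$. As in \cite[Eq.~(10)]{WHS}, we associate with $a$ the balance equation $g_a(\theta)=0$, where
\[
 g_a(\theta)=u_{a+\theta}(\theta)-\alpha_1(\theta)
 =\big(\alpha_1(a+\theta)-\alpha_1(\theta)\big)+\alpha_2(a)-\beta(a+\theta).
\]
Its least solution in $\Rp$, if there is one, is denoted by $\theta_a$.

\begin{defn}[Complete Time Set]
A time set is complete if it contains
\[
 A_1\cup B\cup\{a+\theta_a \mid a\in A_2,\ \theta_a\text{ exists}\}.
\]
\end{defn}

\begin{thm}\label{thm:main}
Let $\alpha_1,\alpha_2$ be strictly increasing and PWL concave, let $\beta$ be PWL convex, and let the server be stable. For every complete time set, the first intersection
\[
 \phi=\min\{\theta\ge0\mid V(\theta)=\alpha_1(\theta)\}
\]
exists and lies in $[h,t_{\max}]$. It is the unique minimizer of both $Q$ and $V$ on $\Rp$, and $Q(\phi)=\alpha_1(\phi)$. In particular,
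\begin{equation}\label{eq:claim}
 \topt=\operatorname*{arg\,min}_{\theta\in[h,t_{\max}]}
 \max\Big\{\max_{t\in\mt}v_t(\theta),\,\alpha_1(\theta)\Big\}=\phi .
\end{equation}
\end{thm}

\begin{proof}
\underline{Step 1} ($Q$ and $V$ exceed $\alpha_1(\phi)$ at every $\theta\ne\phi$).
The function $u_t-\alpha_1$ is continuous and decreasing on $[0,t]$, and $v_t=\alpha_1$ on $[t,\infty)$. So $\{\theta\mid v_t(\theta)\le\alpha_1(\theta)\}$ is a half-line $[\phi_t,\infty)$ with $\phi_t\le t$. Choose $\tau\in\mt$ with the largest $\phi_\tau$. Then $V=\alpha_1$ holds exactly on $[\phi_\tau,\infty)$, and hence $\phi=\phi_\tau\le\tau\le t_{\max}$.

For $\theta>\phi$, both $Q(\theta)$ and $V(\theta)$ are at least $\alpha_1(\theta)>\alpha_1(\phi)$. Now let $\theta<\phi$. Since $u_\tau>\alpha_1$ on $[0,\phi)$, continuity gives $u_\tau(\phi)\ge\alpha_1(\phi)$. Thus
\begin{equation}\label{eq:witness}
 V(\theta)\ge u_\tau(\theta)>u_\tau(\phi)\ge\alpha_1(\phi).
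\end{equation}
For $t$ slightly larger than $\tau$, we still have $u_t(\theta)>\alpha_1(\phi)$, and also $\alpha_1(t)>\alpha_1(\phi)$. So $Q(\theta)>\alpha_1(\phi)$ by Eq.~\eqref{eq:Q}.

\smallskip\noindent
\underline{Step 2} ($Q(\phi)=\alpha_1(\phi)$ and $\phi\ge h$). It suffices to show that
\begin{equation}\label{eq:feasible}
 u_t(\phi)\le\alpha_1(\phi)\qquad\text{for all }t\ge\phi .
\end{equation}
Indeed, this gives $Q(\phi)=\alpha_1(\phi)$ by Eq.~\eqref{eq:Q}. As $\alpha_1(\phi)\le\alpha_1(t)$, it also gives $\alpha_2(t-\phi)\le\beta(t)$ for all $t\ge\phi$, that is, $h\le\phi$.

On $[\phi,\infty)$, the function $t\mapsto u_t(\phi)$ is continuous and PWL, with final slope $\rho_1+\rho_2-R\le0$. It therefore attains its maximum at $\phi$ or where its slope changes. Since $0\in A_2$, we only have to check the times $t\in A_1\cup B$ with $t>\phi$, and the times $t=a+\phi$ with $a\in A_2$.

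The former belong to $\mt$, so $u_t(\phi)\le V(\phi)=\alpha_1(\phi)$. For the latter, we need $g_a(\phi)\le0$. The function $g_a$ is continuous, non-increasing and tends to $-\infty$, because $\alpha_1$ is concave and $\beta$ is non-decreasing and unbounded. If $g_a(\phi)>0$, then $\theta_a$ therefore exists and exceeds $\phi$. The time $t'=a+\theta_a\in\mt$ now yields
\[
 V(\phi)\ge u_{t'}(\phi)\ge u_{t'}(\theta_a)=\alpha_1(\theta_a)>\alpha_1(\phi),
\]
contrary to the definition of $\phi$. \qed
\end{proof}

\begin{rem}\normalfont
The proof needs $Q=V$ only at $\phi$. Elsewhere on $[h,t_{\max}]$ the two functions may differ, so the passage from $Q$ to $V$ in \cite{WHS} is not an identity of objective functions. For example, take $\alpha_1(t)=t$, $\alpha_2(t)=\min\{4t,9+t\}$ and $\beta(t)=3t$. Then $h=1$ and $\{0,5\}$ is complete, but $V(1)=3$ and $Q(1)\ge\alpha_1(4)\wedge u_4(1)=4$.
\end{rem}

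\subsection{Comparison with the Original Statement}\label{sub:printed}

Eq.~\eqref{eq:claim} is the assertion of \cite[Thm.~19]{WHS}. There, the curves $v_t$ are considered on the interval $[h,t_{\max}]$, and the time set is
\[
 \mt_0=A_1\cup\{a+\theta_a\mid a\in A_2\cup B,\ \theta_a\text{ exists}\}.
\]
This set shifts the breakpoints of $\beta$, although Eq.~\eqref{eq:residual} does not shift $\beta$. The set $\mt_0\cup B$ is complete, so Thm.~\ref{thm:main} applies to it. The next lemma describes what holds for $\mt_0$ itself.

\begin{lem}\label{lem:printed}
Under the assumptions of Section~\ref{sec:model}, let $\mt=\mt_0$, let the interval $[h,t_{\max}]$ be non-empty, and read $\phi$ in Eq.~\eqref{eq:claim} as the first intersection in this interval.
\begin{enumerate}
\item[(a)] The second equality in Eq.~\eqref{eq:claim} always holds.
\item[(b)] The first equality holds if $B\subseteq[0,h]$, in particular for rate-latency $\beta$.
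\item[(c)] The first equality fails for $\alpha_1=\alpha_2=\gamma_{1,1}$ and $\beta(t)=\max\{t,3t-10\}$.
\end{enumerate}
\end{lem}

If arrival curves may have rate zero, the minimizer need not be unique: a constant $\alpha_1$ makes $Q$ constant. The first intersection is nevertheless optimal.

\begin{lem}\label{lem:flat}
In the setting of Thm.~\ref{thm:main}, allow $\rho_1=0$ or $\rho_2=0$. Then the first intersection of $V$ and $\alpha_1$ in $[h,\infty)$ still minimizes both $Q$ and $V$ on $\Rp$.
\end{lem}

Both lemmas follow from the two steps above. The details are in the Appendix.

\section{Exact Calculation of the Parameter by Decomposition}\label{sec:decomp}

The heuristic of \cite[Sect.~5]{WHS} treats the token buckets $\gamma_i$ of the foi one at a time, by computing $h(\alpha_2+\gamma_{r_i,0},\beta)$. Our proof leads to an exact decomposition of this kind, in which the service curve is increased by the gap $\gamma_i-\alpha_1$. We write $f_\downarrow(t)=\inf_{s\ge t}f(s)$.

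\begin{thm}\label{thm:decomp}
Under the assumptions of Thm.~\ref{thm:main}, let $\alpha_1=\min_{1\le i\le n}\gamma_i$ with $\gamma_i=\gamma_{r_i,b_i}$. Then
\[
 \topt=\max_{1\le i\le n}\ h\big(\alpha_2+\gamma_{r_i,0},\ (\beta+\gamma_i-\alpha_1)_\downarrow\big).
\]
\end{thm}

\begin{proof}
By Eqs.~\eqref{eq:witness} and~\eqref{eq:feasible}, $\topt$ is the least $\theta\ge0$ such that $u_{\theta+s}(\theta)\le\alpha_1(\theta)=\min_i\gamma_i(\theta)$ for all $s\ge0$. Put $G_i=\beta+\gamma_i-\alpha_1$. Since $\gamma_i(\theta)=\gamma_i(\theta+s)-r_is$, this condition reads
\[
 \alpha_2(s)+r_is\le G_i(\theta+s)\qquad\text{for all }s\ge0\text{ and all }i.
\]
The left side is non-decreasing in $s$, so replacing $G_i$ by $(G_i)_\downarrow$ gives an equivalent condition. The curve $(G_i)_\downarrow$ is continuous and non-decreasing. Hence the condition for index $i$ says that $\theta\ge h(\alpha_2+\gamma_{r_i,0},(G_i)_\downarrow)$. \qed
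\end{proof}

For $n=1$, we recover the formula $\topt=h(\alpha_2+\gamma_{r_1,0},\beta)$ of \cite[Thm.~21]{WHS}.

\section{Conclusion}

In this paper, we gave a direct proof that the first intersection is the unique backlog-minimizing FIFO parameter for strictly increasing PWL concave arrival curves at a stable server with a PWL convex service curve. One time instant supplies the lower bound for all parameters, and one pass over the breakpoints shows that $\phi$ attains it. The inequality $\topt\ge h(\alpha_2,\beta)$, which previously required two lemmas, comes out as a consequence. The argument also shows why the time set should contain the breakpoints of the service curve unshifted, and it yields an exact decomposition over the token buckets of the foi.

\appendix

\section{Proofs for Section~\ref{sub:printed} (Comparison with the Original Statement)}

Throughout, $\phi$ denotes the first intersection in $\Rp$, as in Thm.~\ref{thm:main}.

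\begin{proof}[of Lem.~\ref{lem:printed}]
(a) Step~1 does not use completeness. It shows that $V=\alpha_1$ exactly on $[\phi,\infty)$ and that $\phi\le t_{\max}$. So the first intersection in $[h,t_{\max}]$ is $\max\{h,\phi\}$. If $\phi\ge h$, this point is the unique minimizer of $V$ by Step~1. If $\phi<h$, then $V=\alpha_1$ is strictly increasing on the interval, and its unique minimizer there is $h$.

(b) For $t\le h$, we have $v_t=\alpha_1$ on $[h,\infty)$. So $\mt_0$ and the complete set $\mt_0\cup B$ define the same function $V$ on $[h,\infty)$. By Thm.~\ref{thm:main}, its first intersection with $\alpha_1$ there is $\topt$. For $\beta=\beta_{R,T}$, we have $B\subseteq\{T\}$. Moreover, $T\le h$, since $0<\alpha_2(s)\le\beta(s+h)$ for every $s>0$.

(c) Here $A_1=A_2=\{0\}$, $B=\{5\}$, $h=1$ and $g_a(\theta)=2a+1-\beta(a+\theta)$. Thus $\theta_0=1$, $\theta_5=2$ and $\mt_0=\{0,1,7\}$. On $[1,7]$, we get $V(\theta)=\max\{1+\theta,5-\theta\}$, whose first intersection with $\alpha_1$ is $2$. Adding the time $5$ makes the set complete and contributes $u_5(\theta)=7-\theta$. By Thm.~\ref{thm:main}, $\topt=3$ and $Q(3)=4$, whereas
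\[
 Q(2)\ge\alpha_1(5)\wedge u_5(2)=5 .
\]
One could instead take $\theta_5$ from \cite[Eq.~(9)]{WHS}, read literally as $u_5(\theta_5)=\alpha_1(\theta_5)$. Then $\theta_5=3$, and the time $7$ is replaced by $8$. Since $u_8(\theta)=4-\theta$, the first intersection becomes $3/2$, which is not $\topt$ either. \qed
\end{proof}

\begin{proof}[of Lem.~\ref{lem:flat}]
The first paragraph of Step~1 needs only weak monotonicity, so the first intersection in $[h,\infty)$ is $\max\{h,\phi\}$. For $\theta\ge\phi$, both $Q(\theta)$ and $V(\theta)$ are at least $\alpha_1(\theta)\ge\alpha_1(\phi)$. For $\theta<\phi$, both are at least $\alpha_1(\tau)\wedge u_\tau(\theta)\ge\alpha_1(\phi)$, by Eq.~\eqref{eq:Q} and the weak form of Eq.~\eqref{eq:witness}. It remains to see that both take the value $\alpha_1(\phi)$ at $\max\{h,\phi\}$.

If $\alpha_1(\theta)>\alpha_1(\phi)$ for all $\theta>\phi$, then Step~2 applies unchanged. It gives $\phi\ge h$ and $Q(\phi)=V(\phi)=\alpha_1(\phi)$. Otherwise, the concave non-decreasing curve $\alpha_1$ is constant on $[\phi,\infty)$. Then $V=\alpha_1(\phi)$ on this whole half-line, and the same holds for $Q$ by Eq.~\eqref{eq:Q}. \qed
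\end{proof}

\end{document}
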